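# Nested Interval Subset Sum and the Cost of Finding the Clearing Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *nested interval subset sum problem* (NISSP). Integer intervals with fixed right endpoints grow to the left through a sequence of levels. At every level we want the sum closest to a target $T$ from a prescribed side, using at most one integer from each interval. Our main result is a randomized algorithm that solves all levels exactly in time $\tilde O(m+T^{4/3})$, where $m$ is the number of endpoint changes. If between $k_{\min}$ and $k_{\max}$ integers must be chosen, the time is $\tilde O(m+(k_{\max}T)^{4/3})$.

The same bounds hold for exactly clearing the uniform-price forward and procurement auctions of Kothari, Suri and Zhou. Without cardinality constraints, the winners at one given price can be found in time $\tilde O(m+T)$, and we ask how much more it costs to find the price. For such forward auctions, finding the optimal revenue for every supply up to $T$ is equivalent to (min,max)-convolution, a bottleneck that our algorithm avoids. We also show that clearing in time $\tilde O(m+T)$ would test a (max,+)-convolution inequality on sequences of length $W$ with entries in $\{0,\dots,U\}$ in time $\tilde O(WU^{2/3})$, against $\tilde O(WU)$ by the fast Fourier transform. This is a barrier to near-linear time, not a matching lower bound.

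## 1 Introduction

In the *nested interval subset sum problem* (NISSP) we are given a target $T$ and $n$ integer intervals that grow through a sequence of levels. An interval may start out empty, its right endpoint is fixed, and its left endpoint only moves left. At each level we pick at most one integer from each interval, so that the sum is as close as possible to $T$ from below (or from above). With one level, this is the interval subset sum problem (ISSP) of Kothari, Suri and Zhou [13]. With single-point intervals that appear one at a time, it asks for the optimum of subset sum on every prefix of the input.

We also consider the *cardinality constrained* version (kNISSP), in which the number of integers picked must lie in $[k_{\min},k_{\max}]$. We give randomized, exact, pseudo-polynomial algorithms for both.

### 1.1 Motivations

A uniform-price auctioneer has to choose a price and a set of winners. In [13] the price is found by solving one ISSP instance per price level, and the authors ask whether the resulting quadratic dependence on the number of bidders can be reduced. Since then, subset sum has been solved exactly in time near-linear in $T$ [3], and the method extends to intervals. This suggests a sharper question, which we have not seen asked:

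*Is finding the clearing price any harder than finding the winners at a given price?*

Binary search finds the best price at which exactly $T$ units can be traded. That price need not be optimal, because a seller may earn more at a higher price that leaves some units unsold. Revenue is not unimodal in the price, so the difficulty lies in the levels at which $T$ is missed.

We show that the price costs at most an extra factor $\tilde O(T^{1/3})$ in the absence of cardinality constraints, and we give evidence that it is not free. The algorithm uses the missed quantity itself. Among the levels that miss $T$ by about $P$, the optimum takes at most $P$ values, so only about $P$ levels need solving. If $P$ is small, we solve them separately. If $P$ is large, it is enough to remember one sum in each range of width $P/2$. The computation then consists of short (max,+)-convolutions whose inputs increase from level to level, and we compute these together.

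### 1.2 Related Work

Run with $\varepsilon<1/T$, the scheme of [13] clears a forward auction exactly in time $O(n^2T)$. Diao, Liu and Dai [8] reduce the space needed to approximate ISSP. Bringmann [3] solves subset sum in time $\tilde O(n+T)$, and our Section 3.1 is his color coding applied to intervals. With a cardinality bound $k$, time $\tilde O(n+kT)$ is known for a single subset sum instance [2]. Chen, Lian, Mao and Zhang [5] approximate subset sum in time $\tilde O(n+1/\varepsilon)$ when the target may be exceeded by a factor $1+\varepsilon$.

The closest work on many levels is that of Saleh and Seddighin [14]. They process a known sequence of $q$ item insertions and membership queries in total time $\tilde O(q+T\min\{\sqrt q,\sqrt T\})$. Their queries may concern any target up to $T$, whereas we track the optimum for one target. Our bound is the smaller one when $T^{2/3}\ll q\ll T^{4/3}$. For single-point intervals, the technique of Fischer and Wennmann [10] takes time near-linear in the sum of all items, which can be far larger than $T$.

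One can also tabulate the first level at which each sum appears, using (min,max)-convolution. That takes time $\tilde O(T^{3/2})$ [12], recently improved to $O(T^{3/2-\delta})$ for some $\delta>0$ [15]. To our knowledge, no better bound for input size $\Theta(T)$ was available, even for single-point intervals.

Keeping only the extreme sums in each short range is an idea of Kellerer et al. [11]. Bringmann and Nakos [4] connect it to (max,+)-convolution, and our reduction in Section 5.2 borrows their way of packing an index and a value into one item. Our batch convolution adapts the method of Chi, Duan, Xie and Zhang [6], who count modulo a random prime and subtract the false matches. Their sequences are monotone in the index being convolved. Ours are arbitrary in that index and monotone across the batch.

Section 2 defines the problems and describes their optimal solutions. Sections 3 and 4 give the algorithms for NISSP and kNISSP. Section 5 applies them to auctions and proves the two reductions, and Section 6 concludes.

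## 2 Definitions and Preliminaries

**Instance:** Positive integers $T,b_1,\dots,b_n$, levels $1,\dots,\mu$, and for each $i$ a nonincreasing function $a_i:\{1,\dots,\mu\}\to\{1,\dots,b_i\}\cup\{\infty\}$.

Each $a_i$ is given by listing its finite values with the levels at which they start. Let $m$ be the total length of these lists. We assume that every interval and every level occurs in them, so $n,\mu\le m$.

Interval $i$ is *active* at level $t$ if $a_i(t)<\infty$. A *solution at level $t$* is an integer vector $x$ with $x_i=0$ or $a_i(t)\le x_i\le b_i$ for each $i$. Its *support* is $\{i:x_i>0\}$ and its *total* is $\sum_i x_i$. Let $A(t)$ be the set of totals at level $t$.

**NISSP (max):** For every $t$, find $V(t)=\max\{s\in A(t):s\le T\}$.

**NISSP (min):** For every $t$, find $V(t)=\min\{s\in A(t):s\ge T\}$, if it exists.

In kNISSP only supports of size in $[k_{\min},k_{\max}]$ are allowed, where $k_{\min}\le k_{\max}$ and $1\le k_{\max}\le n$. The *gap* is $\gamma(t)=|T-V(t)|$, or $\infty$ if $V(t)$ does not exist. Solutions remain valid at later levels, so $\gamma$ is nonincreasing.

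We use a word RAM in which each input number fits in a word. The notation $\tilde O$ hides factors polylogarithmic in $mT$. Randomized algorithms succeed with probability at least $2/3$, which repetition amplifies.

### 2.1 The Structure of Optimal Solutions

We first dispose of large totals in the minimization problems. Let $k=\max\{k_{\min},1\}$, with $k=1$ for NISSP. At level $t$, let $\sigma$ be the sum of the $k-1$ smallest finite values $a_i(t)$. Let $a^*$ be the smallest remaining finite value with $\sigma+a^*\ge T$. When $a^*$ exists, $\sigma+a^*$ is a feasible total.

**Lemma 1.** *In the minimization problems, if $V(t)$ exists and exceeds $2T$, then $V(t)=\sigma+a^*$.*

*Proof.* Take an optimal solution with support $S$. We have $x_i=a_i(t)$ on $S$, since otherwise the total could be lowered by one. Let $j\in S$ have the largest $x_j$. Deleting any other member of $S$ leaves a total of at least $T$: either $x_j\ge T$, or all members are below $T$ and the total exceeds $2T$.

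Optimality therefore forces $|S|=k$. It also forbids exchanging a member of $S\setminus\{j\}$ for an unused interval with a smaller left endpoint. So $S\setminus\{j\}$ carries the $k-1$ smallest values, and $V(t)=\sigma+a_j(t)\ge\sigma+a^*$. Feasibility of $\sigma+a^*$ gives equality. ∎

A balanced search tree maintains $\sigma$ and $a^*$ through all levels in time $\tilde O(m)$. From now on we look only for totals of at most $H=2T$, and use Lemma 1 where a minimization problem has none that is feasible. Accordingly, we replace $b_i$ by $\min\{b_i,H\}$, treat interval $i$ as inactive while $a_i(t)>H$, and put $\gamma(t)=\infty$ when $V(t)>H$. Every finite gap is now at most $T$.

**Lemma 2.** *The following hold for NISSP.*

*(a) Every $s\in A(t)$ with $s\le H$ is the total of a solution whose support $S$ has $\sum_{i\in S}b_i<2H$. We call such a solution light.*

*(b) If $P\le\gamma(t)<\infty$, then every optimal solution gives every active interval with $b_i\le P$ the value $b_i$ in the maximization problem, and the value $0$ in the minimization problem.*

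*Proof.* (a) Take an inclusion-minimal $S$ with $\sum_S a_i(t)\le s\le\sum_S b_i$. It supports a solution of total $s$. If $S$ is nonempty, removing a member must violate the second inequality, so $\sum_S b_i<s+H$.

(b) Otherwise, changing $x_i$ to the stated value moves the total toward $T$ by at least $1$ and at most $P$. ∎

Call $s\in X$ *$P$-exposed* in $X$ if $X$ has no element in $(s,s+P]$. For minimization, use $[s-P,s)$ instead. Write $X+Y=\{x+y:x\in X,\ y\in Y\}$. The next fact is immediate from the definition.

**Fact 1.** *An element that is $P$-exposed in $X\cup Y$ is $P$-exposed in whichever of $X,Y$ contains it. If $x\in X$, $y\in Y$, and $x+y$ is $P$-exposed in $X+Y$, then $x$ and $y$ are $P$-exposed in $X$ and $Y$.*

## 3 Exact Algorithms for NISSP

We begin with an algorithm that spends $\tilde O(T)$ time per level. We then develop a convolution routine and use it to solve many levels at once.

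### 3.1 A Simpler Algorithm

A *formula* is a rooted binary tree in which node $v$ holds a set $G_v(t)$ of nonnegative integers that grows with $t$. An internal node holds either the union or the sum of its children's sets. Each leaf has a declared upper bound $u_v$ on its elements. These bounds add at sum nodes, and the larger one is taken at union nodes.

Let $\lambda=\lceil C\log(2mT)\rceil$ for a large constant $C$. Given a family $I$ of intervals with $b_i\le B$ and an integer $\ell\ge1$, build a random formula $\Phi(I,\ell,B)$ as follows.

1. Assign the intervals independently and uniformly to $\ell$ groups.
2. For each group, perform $\lambda$ independent trials. A trial assigns the group's intervals at random to $\lambda^2$ leaves and takes the sum of these leaves. At level $t$, a leaf holds $0$ and all integers in its intervals. Its bound is $B$.
3. Take the union of the trials of each group, and then the sum of all groups.

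All sums and unions are arranged as balanced trees.

**Lemma 3.** *The root of $\Phi(I,\ell,B)$ holds only totals of level-$t$ solutions supported in $I$. It holds the total of any fixed such solution with at most $\ell$ nonzero entries, except with probability $2\ell\,2^{-\lambda}$. The formula has $\tilde O(\ell)$ nodes, and $\sum_v u_v=\tilde O(\ell B)$.*

*Proof.* The children of a sum node use disjoint families of intervals, which gives the first claim. A given group receives more than $\lambda$ members of the support with probability at most $1/(\lambda+1)!\le2^{-\lambda}$. If it receives at most $\lambda$, each trial sends them to distinct leaves with probability at least $1/2$. So all trials fail with probability at most $2^{-\lambda}$. A union bound over the groups gives the second claim. Finally, there are $\ell\lambda^3$ leaves, and each contributes at most $B$ to the bound of each of its $O(\log(\ell\lambda))$ ancestors. ∎

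Let class $I_j$ consist of the intervals with $2^{j-1}<b_i\le2^j$, for $0\le j\le\lceil\log_2H\rceil$. A light solution uses at most $\ell_j=\lceil4H/2^j\rceil$ of them. Our formula $\Phi$ is the sum of the formulas $\Phi(I_j,\ell_j,2^j)$. Its root set is contained in $A(t)$, and $\sum_v u_v=\tilde O(T)$.

For each level with a finite gap, fix a light optimal solution. Call $\Phi$ *good* if, for each of these solutions and each $j$, the root of the $j$th subformula holds the solution's total over $I_j$ at that level. By Lemma 3 and a union bound, $\Phi$ is good with probability at least $0.9$.

We next *mark* each positive element of each leaf with the first level at which it appears and an interval that supplies it. To do so, keep the unmarked elements of each leaf in a search tree, and process the $m$ changes in order of level. Each interval lies in $\lambda$ leaves, so this takes time $\tilde O(m+T)$.

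Given $t$, we can now read off the leaves and evaluate $\Phi$ bottom-up with the fast Fourier transform (FFT). To recover a solution, we walk down from the root and split the total at each sum node by scanning one child's set. This proves the following.

**Lemma 4.** *After $\tilde O(m+T)$ preprocessing, and provided $\Phi$ is good, we can compute $\gamma(t)$ for any given level in time $\tilde O(T)$, together with an optimal solution if the gap is finite.*

### 3.2 A Monotone Batch of Convolutions

**Lemma 5.** *Let $Q\le P$, and let $f_t,g_t:\{0,\dots,w-1\}\to\{0,\dots,P\}$ for $t=1,\dots,Q$. Suppose that $f_t(i)$ and $g_t(i)$ are nondecreasing in $t$ for each $i$. Then all the values*
$$h_t(k)=\max_{i+j=k}\bigl(f_t(i)+g_t(j)\bigr)$$
*can be computed without error in expected time $(w^2+Pw^{3/2})\operatorname{polylog}(2wP)$.*

*Proof.* If all entries are zero, there is nothing to do. Otherwise, recursively compute the answer $h'$ for the inputs $\lfloor f_t/2\rfloor$ and $\lfloor g_t/2\rfloor$. The recursion has depth $O(\log 2P)$. We have $h_t(k)-2h'_t(k)\in\{0,1,2\}$, and $h'_t(k)$ is nondecreasing in $t$.

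Fix $e\in\{0,1,2\}$, and put
$$y_t(k)=2h'_t(k)+e,\qquad D_t(i,j)=f_t(i)+g_t(j)-y_t(i+j).$$
It suffices to count, for every $t$ and $k$, the pairs with $i+j=k$ and $D_t(i,j)=0$. Indeed, $h_t(k)$ is the largest of the three candidates $y_t(k)$ whose count is positive.

Let $R=\lceil\sqrt w\rceil+1$, and choose a uniformly random prime $q\in[R,2R]$. For each $t$, use the FFT to multiply
$$\sum_i X^iY^{f_t(i)\bmod q}\quad\text{and}\quad\sum_j X^jY^{g_t(j)\bmod q}.$$
The product gives, for each $k$, the number of pairs with $i+j=k$ and $q\mid D_t(i,j)$. This costs $\tilde O(QwR)$ in all. It remains to list and subtract the *false matches*, which are the triples $(t,i,j)$ for which $D_t(i,j)$ is a nonzero multiple of $q$.

Fix $(i,j)$, and write $\varphi(t)=f_t(i)+g_t(j)$ and $\psi(t)=y_t(i+j)$. Both are nondecreasing. Hence, for $l\le t\le r$, the value $D_t(i,j)$ lies in
$$J(l,r)=[\varphi(l)-\psi(r),\ \varphi(r)-\psi(l)].$$
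We search by bisection, starting from $[1,Q]$. If $J(l,r)$ contains no nonzero multiple of $q$, we discard $[l,r]$. Otherwise we report a false match if $l=r$, and split $[l,r]$ into two disjoint halves if $l<r$. Each step takes constant time, and exactly the false matches are reported.

Consider the full bisection tree, which does not depend on $q$. The interval $J(l,r)$ contains $1+\varphi(r)-\varphi(l)+\psi(r)-\psi(l)$ integers. By monotonicity, these numbers add up to at most $Q+4P+2$ over the nodes of any one depth.

All the integers involved have absolute value at most $2P+2$, so each nonzero one has $O(\log 2P)$ prime factors. There are $\Omega(R/\log R)$ choices for $q$. Thus each nonzero integer is divisible by $q$ with probability $\tilde O(1/R)$, and the expected number of nodes that are split or reported is $\tilde O(P/R)$.

The search therefore takes expected time $\tilde O(1+P/R)$ per pair $(i,j)$. The total is $\tilde O(QwR+w^2+Pw^2/R)$, which is the stated bound. ∎

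### 3.3 An Improved Algorithm

Assume that $\Phi$ is good. Since $\gamma$ is monotone, binary search with Lemma 4 finds the levels with gap $0$ and those with gap $\infty$. For each power of two $P\le T$, it also finds the range of levels with
$$P\le\gamma(t)<2P.$$
This takes time $\tilde O(T)$. We treat each range separately.

Solve the first and last level of the range. If two consecutive solved levels have the same value, then $V$ is constant between them. Call two consecutive solved levels *open* if their values differ and an unsolved level lies between them. Since $V$ is monotone and takes at most $P$ values in the range, fewer than $P$ pairs are open at any time.

We solve the midpoints of all open pairs as one batch, and repeat. After $O(\log 2m)$ batches no pair is open. So it is enough to solve a batch of $Q\le P$ levels from the range. For $P\le T^{1/3}$, Lemma 4 does this in time $\tilde O(T^{4/3})$. The next lemma covers larger $P$.

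**Lemma 6.** *Let $2\le P\le T$ be a power of two, and let $\Phi$ be good. After $\tilde O(m+T)$ preprocessing for $P$, any $Q\le P$ levels with gaps in $[P,2P)$ can be solved in expected time*
$$\tilde O\bigl((T/P)^2+P\,(T/P)^{3/2}\bigr).$$

*Proof.* We describe maximization and give the changes for minimization at the end.

*Small intervals.* Let $z(t)$ be the sum of $b_i$ over the active intervals with $b_i\le P$. Replace the subformulas of all classes with $2^j\le P$ by a single leaf with bound $H$. At level $t$, this leaf holds $0$ and the values $z(t')\le H$ with $t'\le t$. Marking it takes time $\tilde O(m+T)$.

The root set is still contained in $A(t)$. By Lemma 2(b) and goodness, it contains $V(t)$ for each level of the batch. Moreover, $V(t)$ is $P$-exposed in it, because $A(t)$ has no element in $(V(t),T]$. The new formula has $\tilde O(T/P)$ nodes, and still $\sum_v u_v=\tilde O(T)$.

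*Tables.* Put $\Delta=P/2$, and call $[i\Delta,(i+1)\Delta)$ bucket $i$. Node $v$ has $w_v=\lfloor u_v/\Delta\rfloor+1$ buckets, so $\sum_v w_v=\tilde O(T/P)$. For each level $t$ of the batch and each bucket, node $v$ stores at most one number from that bucket. We maintain three properties.

1. Every stored number belongs to $G_v(t)$ and is at most $H$.
2. Every $P$-exposed element of $G_v(t)$ that is at most $H$ is stored.
3. As $t$ increases, a nonempty bucket stays nonempty and its number does not decrease.

At each node we generate, for each $t$, some *candidates* in $G_v(t)$, and discard those above $H$. Each bucket then stores its largest candidate from level $t$ or from any earlier level of the batch. Since $G_v(t)$ grows with $t$, properties 1 and 3 hold. A $P$-exposed element is the largest element of $G_v(t)$ in its bucket. So property 2 holds provided that every such element up to $H$ is a candidate.

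At a leaf, all elements are candidates. The marks and running maxima give the table in time $\tilde O(u_v+Qw_v)$. At a union node, the candidates are the numbers stored by the children, and Fact 1 gives property 2.

At a sum node there is at most one candidate for each $k$. It is the largest sum of a number stored in bucket $i$ of the first child and a number stored in bucket $j$ of the second, over $i+j=k$.

To verify property 2, let $s=x+y\le H$ be $P$-exposed in $G_v(t)$, with $x$ and $y$ from the children's sets. By Fact 1 and induction, $x$ and $y$ are stored, say in buckets $i$ and $j$. The candidate for $k=i+j$ belongs to $G_v(t)$. It is at least $s$, and it is less than $(k+2)\Delta\le s+P$. Since $s$ is $P$-exposed, this candidate equals $s$.

By properties 1 and 2, the largest number not exceeding $T$ that is stored at the root is $V(t)$.

*Running time.* Encode an empty bucket by $0$, and a stored number $i\Delta+r$ by $2\Delta+r$. Two codes add up to at least $4\Delta$ exactly when both buckets are nonempty. The candidates at a sum node can therefore be read from the (max,+)-convolution of the children's codes.

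The codes are at most $2P$, and by property 3 they are nondecreasing along the batch. So Lemma 5 applies, and the cost over all sum nodes is
$$\tilde O\Bigl(\sum_v\bigl(w_v^2+Pw_v^{3/2}\bigr)\Bigr)=\tilde O\bigl((T/P)^2+P(T/P)^{3/2}\bigr).$$
The leaves and union nodes cost $\tilde O(T)$, which is within this bound.

*Minimization.* The new leaf holds only $0$, as Lemma 2(b) allows. In the tables, replace "largest" by "smallest" and reverse the direction of property 3. The candidate for $k=i+j$ now lies in $(s-P,s]$, so it again equals $s$. Encode $i\Delta+r$ by $3\Delta-1-r$, which keeps the codes nondecreasing. At the root, take the smallest stored number that is at least $T$. ∎

For $P>T^{1/3}$, both terms in Lemma 6 are at most $T^{4/3}$. There are only polylogarithmically many batches. We stop the algorithm if it runs for more than ten times the bound on its expected time for a good formula. It then succeeds with probability at least $0.9^2>2/3$, and we have our main result.

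**Theorem 1.** *Both versions of NISSP can be solved exactly by a randomized algorithm in time $\tilde O(m+T^{4/3})$. An optimal solution for any one level can be produced within the same time.*

## 4 Exact Algorithms for kNISSP

Let $N=k_{\max}T$. Lemma 2 is no longer available, so we use the single formula $\Phi(\{1,\dots,n\},k_{\max},H)$ and let it count. Its sets consist of pairs (support size, total), added coordinatewise. A leaf holds $(0,0)$ and the pairs $(1,x)$ with $x$ in one of its intervals.

Fix any optimal solution for each level with a finite gap, and call the formula good if its root holds the pairs of all these solutions. The proof of Lemma 3 is unchanged, so this has probability at least $0.9$.

Let $c_v$ bound the first coordinate at node $v$. It is $1$ at leaves, additive at sum nodes, and the maximum at union nodes. Counting leaves and their ancestors gives $\sum_v(c_v+1)=\tilde O(k_{\max})$.

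To solve one level, we evaluate the formula by two-dimensional FFT and discard totals above $H$. Node $v$ costs $\tilde O((c_v+1)H)$. At the root we consider only pairs with first coordinate in $[k_{\min},k_{\max}]$. Thus Lemma 4 holds with $N$ in place of $T$.

For a batch with gaps in $[P,2P)$, call $(c,s)$ *$P$-exposed* if $s$ is $P$-exposed among the totals paired with $c$. Fact 1 holds for pairs. The pair of the fixed optimal solution is $P$-exposed at the root, since a total closer to $T$ with the same support size would be feasible.

We omit the step on small intervals, and keep one number for each support size $c\le c_v$ and each bucket $i\le M=\lfloor H/\Delta\rfloor$. At a sum node there is one candidate for each value of $(c_1+c_2,\ i+j)$. The three properties are proved as before.

To apply Lemma 5, place $(c,i)$ at array position $c(2M+1)+i$, and leave the other positions empty. Adding two positions causes no carry between the coordinates. The arrays have lengths $w_v=O((c_v+1)T/P)$, which sum to $\tilde O(N/P)$. So the running time in Lemma 6 also holds with $N$ in place of $T$. Switching between the two methods at $P=N^{1/3}$ gives the following.

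**Theorem 2.** *Both versions of kNISSP can be solved exactly by a randomized algorithm in time $\tilde O(m+(k_{\max}T)^{4/3})$. An optimal solution for any one level can be produced within the same time.*

## 5 Application to Uniform-Price Auction Clearing

In the forward auction of [13], a seller has $T$ units. Bidder $i$ accepts any quantity in $[a_i,b_i]$ at any unit price up to his bid. A bid with $a_i=b_i$ is a *point bid*. List the distinct bid prices as $p_1>p_2>\cdots$, and activate each interval at the level of its price. The optimal revenue is $\max_t p_tV(t)$ for the resulting maximization instance, which has $m=n$.

**Corollary 1.** *A uniform-price forward auction with $n$ interval bids and supply $T$ can be cleared exactly in randomized time $\tilde O(n+T^{4/3})$. With cardinality constraints, the time is $\tilde O(n+(k_{\max}T)^{4/3})$.*

In the procurement auction, a buyer needs at least $T$ units, and suppliers submit piecewise constant curves with volume discounts. As the price rises, a supplier's minimum quantity falls, while his maximum quantity stays the same. With the prices in increasing order, the optimal cost is $\min_t p_tV(t)$ for a minimization instance.

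**Corollary 2.** *A uniform-price procurement auction with demand $T$, whose volume discount curves have $m$ pieces in total, can be cleared exactly in randomized time $\tilde O(m+T^{4/3})$. With cardinality constraints, the time is $\tilde O(m+(k_{\max}T)^{4/3})$.*

The rest of this section concerns forward auctions without cardinality constraints.

### 5.1 Clearing for Every Supply

The *(min,max)-convolution* of two sequences $f,g$ of length $W$ is $k\mapsto\min_{i+j=k}\max\{f(i),g(j)\}$. The next theorem shows why Theorem 1 has to exploit a single target.

**Theorem 3.** *Fix $c\ge1$. The optimal revenues for all supplies $1,\dots,T$ can be computed in randomized time $\tilde O(n+T^c)$ if and only if (min,max)-convolution can be computed in randomized time $\tilde O(W^c)$.*

*Proof.* Suppose we have the convolution algorithm. For each node of $\Phi$ and each $s$, compute the first level at which $s\in G_v(t)$. This is a pointwise minimum at union nodes and a (min,max)-convolution at sum nodes. The total time is $\tilde O(n+T^c)$, because $\sum_v u_v=\tilde O(T)$.

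For each attainable $s\le T$, fix a light solution at the first level $\tau(s)$ with $s\in A(\tau(s))$. By Lemma 3, with probability at least $0.9$ the root reports all these levels correctly. The required revenues are the prefix maxima of $s\,p_{\tau(s)}$.

Conversely, given $f$ and $g$ indexed by $0,\dots,W-1$, replace their entries by ranks in $\{1,\dots,2W\}$. Put $D=2W$, $T=8D$ and $p_t=2W(T+1)-t$. Create point bids for $3D+i$ units at price $p_{f(i)}$, and for $4D+j$ units at price $p_{g(j)}$.

For $0\le k\le2W-2$, the total $s=7D+k$ arises exactly from one bid of each kind with $i+j=k$. So $\tau(s)$ is entry $k$ of the convolution. All prices lie in $[2WT,\,2WT+2W)$, so selling $s$ units at any of them earns more than selling fewer at any other. The optimal revenue for supply $s$ is therefore $s\,p_{\tau(s)}$, which reveals $\tau(s)$. ∎

### 5.2 A Barrier to Near-Linear Time

In the *convolution test* (MaxConv UpperBound in [7]) we are given $f,g,h:\{0,\dots,W-1\}\to\{0,\dots,U\}$, with $U\ge1$. We must decide whether there is a *violation*, that is, a pair with $i+j<W$ and $f(i)+g(j)>h(i+j)$. The FFT solves this in time $\tilde O(WU)$.

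**Theorem 4.** *From a convolution test one can construct, in time $O(WU^{2/3})$, a number $Z$ and a forward auction with point bids in which $n$ and $T$ are $O(WU^{2/3})$. The optimal revenue is at least $Z$ if there is a violation, and less than $(1-\frac1{2T})Z$ otherwise.*

*Proof.* The price levels will enumerate the low-order digits of $f$ and $g$. Let $L=\lceil U^{1/3}\rceil$ and $K=\lceil U/L\rceil+2$. Number the pairs $(\alpha,\beta)\in\{0,\dots,L-1\}^2$ as $t=1,\dots,L^2$, and set
$$F_t(i)=\Bigl\lfloor\frac{f(i)+\alpha}{L}\Bigr\rfloor+2t,\qquad G_t(j)=\Bigl\lfloor\frac{g(j)+\beta}{L}\Bigr\rfloor+2t,$$
$$E_t(k)=\Bigl\lfloor\frac{-h(k)-1-\alpha-\beta}{L}\Bigr\rfloor+K+2t.$$
These values lie in $[0,K+2L^2]$. Each floor varies by at most $2$ over all $(\alpha,\beta)$, so all three are nondecreasing in $t$.

A pair $(i,j)$ is a violation if and only if, for some $t$,
$$F_t(i)+G_t(j)+E_t(i+j)\ge K+6t.\tag{1}$$
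Indeed, (1) says that the three floors have a nonnegative sum. This sum is always at most $\lfloor(f(i)+g(j)-h(i+j)-1)/L\rfloor$. Equality holds when $\alpha$ and $\beta$ make $f(i)+\alpha$ and $g(j)+\beta$ multiples of $L$.

Put $M=3(K+2L^2)+1$ and $D=3W$. At each level $t$ and for all $i,j,k\in\{0,\dots,W-1\}$, create point bids for the quantities
$$M(5D+i)+F_t(i),\qquad M(6D+j)+G_t(j),\qquad M(8D+W-1-k)+E_t(k).$$
Let $T_0=M(19D+W-1)$ and $T=T_0+M-1$. Both $T$ and the number of bids are $O(WU^{2/3})$.

Consider a set of bids with total in $[T_0,T]$. It has at most three members, since four would total at least $20DM>T$. The three parts of the quantities therefore add without carries. The coefficients of $D$ must sum to $19$, and the only way is $5+6+8$. The index parts must sum to $W-1$, which means $k=i+j$. Conversely, every such triple of bids has its total in $[T_0,T]$.

By monotonicity, the largest such total at level $t$ is obtained from bids of level $t$ itself. Hence, with $r_t=T_0+K+6t\le T$, we have $V(t)\ge r_t$ exactly when (1) holds for some $(i,j)$.

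Finally, let $Z=2T^2$, and give level $t$ the price $p_t=\lceil Z/r_t\rceil$. These prices strictly decrease. If $V(t)\ge r_t$, then $p_tV(t)\ge Z$. Otherwise
$$p_tV(t)<(Z/r_t+1)(r_t-1)<Z-Z/r_t+r_t\le Z-T=\Bigl(1-\frac1{2T}\Bigr)Z.\qquad∎$$

With $\varepsilon=1/(2T)$, an integer total of at most $(1+\varepsilon)T$ is at most $T$. So the reduction also applies to approximation schemes that may oversell.

**Corollary 3.** *Fix $c\ge1$. Suppose forward auctions with point bids can be cleared exactly in time $\tilde O((n+T)^c)$. Alternatively, suppose that time $\tilde O((n+1/\varepsilon)^c)$ suffices to earn a $1-\varepsilon$ fraction of the optimal revenue while selling at most $(1+\varepsilon)T$ units. Then the convolution test can be solved in time $\tilde O((WU^{2/3})^c)$.*

At a single price, both tasks are solvable with $c=1$ [3, 5]. Achieving $c=1$ for the whole auction would beat the FFT by a factor $U^{1/3}$, up to logarithms, for every $U$. Any $c<9/8$ would beat it polynomially at $U=\sqrt W$.

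Fischer, Jin and Xu [9] show that $\tilde O(WU)$ is optimal for computing the full convolution when $U\le W$, under the strong min-plus convolution hypothesis. That hypothesis has been refuted [1], and we base no claim on it. Still, we know of no algorithm for the test that approaches $WU^{2/3}$ when $U\le\sqrt W$.

## 6 Concluding Remarks

We gave exact algorithms for nested interval subset sum, and with them for uniform-price forward and procurement auctions. Without cardinality constraints, the search for the price adds at most a factor $\tilde O(T^{1/3})$ to the near-linear cost of one price level. Removing this factor altogether would substantially speed up the convolution test for small entries.

We have not determined the true exponent. The hardest case for our algorithm has gap about $T^{1/3}$, where Lemma 5 is applied to $\sqrt w$ convolutions of length $w$ with entries of size $\sqrt w$. It would be interesting to know whether the techniques of [1] can solve such a batch in truly subquadratic time. Our algorithms also use the fixed right endpoints to assign intervals to classes. Does the bound $\tilde O(m+T^{4/3})$ survive when intervals grow at both ends?
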